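\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cons}{\mathit{cons}}
\newcommand{\just}{\mathit{just}}
\newcommand{\name}[1]{\mathsf{#1}}

\title{Removing Failure from Default Logic\\ Without New Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A propositional Reiter default theory that has extensions can be
translated into a fail-safe default logic with a polynomial increase in
size. The known translations enlarge the alphabet. We show that this is
not needed for preserving the skeptical consequences: there is a
polynomially larger theory on the \emph{same} alphabet in which no
failure occurs. The extensions can be preserved in justified default
logic with \emph{one} new variable, provided that $m^2<2^n$ for a theory
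of $m$ defaults and $n$ variables. For the same task, normal and
constrained default logic may need $m/2-O(\log m)$ new variables.
\end{abstract}

\tableofcontents

\section{Introduction}

In Reiter's default logic \cite{Rei80}, a default may become applicable
even though its consequence contradicts an assumption made earlier.
Consider the following theory.
\[
\left\langle\left\{\frac{:\neg y}{x},\ \frac{:\neg x}{y},\
\frac{y:\top}{x}\right\},\top\right\rangle
\]
The second default concludes $y$ on the assumption that $\neg x$ is
consistent. The third one then concludes $x$. This is a \emph{failure}:
the sequence is discarded, and $x$ is left as the only extension. A
\emph{fail-safe} semantics, such as justified \cite{Luk88} or constrained
\cite{DSJ94} default logic, never discards a sequence of defaults. Here
it stops before the third default, and $y$ becomes a second extension.

Failure lets a theory generate candidates and then reject the bad ones,
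so one may expect it to make theories shorter. Liberatore \cite{Lib07}
proved that the saving is at most polynomial. Every theory having
extensions can be translated into a polynomially larger normal theory with
the same extensions, up to new variables. His translation runs the
defaults on copies of the alphabet, and draws conclusions on the original
variables only when the run is known to be good. For $m$ defaults on $n$
variables, it introduces more than $mn$ new variables.

We ask how many new variables it takes to do without failure. The answer
matters for the conclusion that failure adds no succinctness, because new
variables can hide exponential gaps: with them, for example, every
formula has a short conjunctive normal form. In the strict comparison of
Gogic, Kautz, Papadimitriou, and Selman \cite{GKPS95}, the two theories
must have exactly the same models. There is also a reason to expect a gap
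in our case. With no copy of the alphabet, a fail-safe theory seems to
have no place for trying out a candidate before committing to it.

Our main result is that, for skeptical consequences, no new variable is
needed. Every theory having extensions under Reiter's, justified,
constrained, or rational default logic has the same skeptical consequences
as a polynomially larger theory, on the same alphabet, in which no
applicable default ever causes a failure (Theorem~\ref{main}). The
translated theory uses some of its own models as memory, and writes a bit
by excluding a model. The difficulty is that these models are also needed
for testing preconditions, and that testing them in another way takes
more memory. The circle can be closed because one bit of memory is enough
for testing two of them.

We then turn to extensions. If $m^2<2^n$, a single new variable suffices
for a polynomial-size translation from Reiter's into justified default
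logic that preserves the extensions bijectively (Theorem~\ref{one}). The
condition only excludes theories whose number of defaults is exponential
in their number of variables.

Finally, we show the limits of these results. Normal and constrained
default logic may need $m/2-O(\log m)$ new variables to preserve the
extensions. Under complexity assumptions, they also need new variables to
preserve the consequences in polynomial size. Both facts hold already for
theories that never fail. As for time, a polynomial-time
consequence-preserving translation into justified default logic without
new variables exists if and only if $\mathrm{P}=\mathrm{NP}$.

\section{Definitions}

\subsection{Default Logics}

We follow the operational definitions used in \cite{Lib07,Lib14}. A
\emph{default} $\frac{\alpha:\beta}{\gamma}$ has a precondition $\alpha$,
a single justification $\beta$, and a consequence $\gamma$, all
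propositional. An omitted precondition is $\top$. The default is
\emph{normal} if $\beta=\gamma$ and \emph{seminormal} if
$\beta\models\gamma$. A \emph{theory} $T=\langle D,W\rangle$ consists of a
finite set of defaults and a consistent formula over a finite nonempty
alphabet $X$. We write $n=|X|$, $D=\{d_1,\dots,d_m\}$, and
$d_i=\frac{\alpha_i:\beta_i}{\gamma_i}$. The size of $T$ includes $n$.

For a set or sequence $\Pi$ of defaults, $\cons(\Pi)$ and $\just(\Pi)$ are
the conjunctions of its consequences and of its justifications. A
\emph{process} is a sequence $\Pi$ of distinct defaults such that
$E=W\wedge\cons(\Pi)$ is consistent, and each precondition follows from
$W$ and the earlier consequences. It is \emph{locally successful} if $E$
is consistent with each of its justifications, and \emph{globally
successful} if $E\wedge\just(\Pi)$ is consistent.

Each semantics chooses a form of success, and says when a default
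$d_i\notin\Pi$ with $E\models\alpha_i$ is \emph{blocked} in a successful
process $\Pi$.

\begin{center}
\begin{tabular}{l|l|l}
Semantics & Success & $d_i$ is blocked if this is inconsistent\\
\hline
Reiter's & local & $E\wedge\beta_i$\\
Justified & local & $E\wedge\gamma_i\wedge\beta_k$, for $k=i$ or some
$d_k\in\Pi$\\
Rational \cite{MT95} & global & $E\wedge\just(\Pi)\wedge\beta_i$\\
Constrained & global & $E\wedge\just(\Pi)\wedge\gamma_i\wedge\beta_i$
\end{tabular}
\end{center}

A successful process is \emph{closed} if all such defaults are blocked.
The formula $E$ is then an \emph{extension}; we identify equivalent
formulae. The \emph{models of $T$} are the interpretations that satisfy at
least one extension. The \emph{skeptical consequences} of $T$ are the
formulae true in all its models. We use one classical fact: under Reiter's
semantics, no extension entails a different one
\cite[Theorem~2.4]{Rei80}.

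A semantics is \emph{fail-safe} if every successful process can be
continued to a successful and closed one. In justified and constrained
default logic, $d_i$ is blocked exactly when appending it does not give a
successful process. These two semantics are therefore fail-safe. All four
semantics coincide on normal theories, and this common restriction is
called \emph{normal default logic}.

We also need the corresponding property of a single theory. Call
$d_i\notin\Pi$ \emph{applicable} if $E\models\alpha_i$ and
$E\wedge\beta_i$ is consistent.

\begin{definition}[Failure-Free Theory]
A theory is failure-free if appending an applicable default to a locally
successful process always gives a locally successful process.
\end{definition}

In a failure-free theory, a default is applicable exactly when it can be
appended with local success. Its Reiter and justified extensions thus
coincide, and these are what we mean by its extensions. Each of its
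locally successful processes can be continued to a closed one.

\subsection{Translations}

A translation maps a theory $T$ over $X$ into a theory $T'$ over $X$ and
some \emph{new variables}. Interpretations of the larger alphabet are
projected onto $X$ by restriction. We consider the following properties.

\begin{description}
\item[Consequence-preserving:] $T$ and $T'$ have the same skeptical
consequences over $X$. Equivalently, the models of $T$ are the projections
of those of $T'$.
\item[Faithful:] the extensions of $T$, seen as sets of models, are the
projections of those of $T'$. The translation is \emph{bijective} if
different extensions of $T'$ have different projections.
\item[Polysize:] the size of $T'$ is polynomial in the size $s$ of $T$.
\end{description}

A fail-safe semantics always produces an extension. As in \cite{Lib07},
\textbf{translations are only required to work on theories having
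extensions}. Table~\ref{results} collects our bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Target & Consequence-preserving & Faithful\\
\hline
Justified & $0$ & at most $1$, if $m^2<2^n$\\
Constrained & not $O(n)$, unless $\mathrm{NP}\subseteq\mathrm{E/poly}$
 & at least $m/2-O(\log m)$\\
Normal & not $O(\log s)$, unless PH collapses & at least $m/2-O(\log m)$
\end{tabular}
\caption{Worst-case number of new variables in polysize translations from
Reiter's default logic. PH is the polynomial hierarchy.}
\label{results}
\end{table}

\subsection{Models as Memory}

For an interpretation $p$, let $\hat p$ be the conjunction of the literals
true in $p$. For a set $R$ of interpretations, let
$\hat R=\bigvee_{p\in R}\hat p$. An interpretation \emph{survives} a
sequence $\Pi$ if it satisfies $W\wedge\cons(\Pi)$, and is \emph{deleted}
otherwise.

An interpretation can serve as a bit that is written once. The consequence
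$\neg\hat p$ deletes $p$ and nothing else. The precondition $\neg\hat p$
asks that $p$ has been deleted. The justification $\hat p$, under local
success, asks that $p$ survives to the end.

\section{Translations}

The consequence-preserving translation has two stages. The models of the
given theory are described by a guess followed by a sequence of entailment
tests, which we call a script. The script is then run by a failure-free
theory. The faithful translation is a separate construction, given at the
end of the section.

\subsection{Scripts}

\begin{definition}[Script]
A script over $X$ consists of a set $Y$ of auxiliary variables, a Boolean
circuit $\Phi$ with inputs $X\cup Y$, and a sequence of $L$ steps. Step
$j$ is either an assumption or a check. It has a formula $\varphi_j$ over
$X$ and a selector $y_j\in Y$.

An assignment $\sigma$ to $X\cup Y$ selects the steps whose selectors it
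makes true. It is accepted if it satisfies $\Phi$ and each selected check
is entailed by the selected assumptions that precede it. The script
defines the set of the restrictions $\sigma|_X$ of the accepted
assignments.
\end{definition}

An interpretation $p$ of $X$ \emph{refutes} $\sigma$ if it falsifies some
selected step, and the first such step is a check. Thus $\sigma$ is
accepted if and only if it satisfies $\Phi$ and no interpretation refutes
it. The following observation is what allows a model to be used as memory.

\begin{lemma}
\label{dnf}
For each interpretation $p$, the condition ``$p$ does not refute
$\sigma$'' is expressed by a formula over $Y$ in disjunctive normal form
(DNF) with at most $L+1$ terms.
\end{lemma}

\begin{proof}
Let $A$ and $C$ be the sets of the assumptions and of the checks that are
false in $p$. The condition is
\[
\bigwedge_{i\in C}\neg y_i\ \vee\
\bigvee_{j\in A}\Bigl(y_j\wedge\bigwedge_{i\in C,\ i<j}\neg y_i\Bigr).
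\qedhere
\]
\end{proof}

A script is \emph{standard} if $\Phi$ is a set of clauses and, for every
$\sigma$ satisfying $\Phi$, the only model of the selected assumptions is
$\sigma|_X$.

\begin{lemma}
\label{standard}
Every script can be turned in polynomial time into a standard script that
defines the same set.
\end{lemma}

\begin{proof}
Replace step $j$ by $2n$ consecutive steps of the same kind, one for each
literal $\lambda$ over $X$, with formula $\varphi_j\vee\lambda$ and a new
selector $y_{j,\lambda}$. At the end, append for each $\lambda$ the
assumption $\lambda$ with a new selector $y_\lambda$. Add to $\Phi$ the
requirements $y_{j,\lambda}\leftrightarrow(y_j\wedge\lambda)$ and
$y_\lambda\leftrightarrow\lambda$, and the requirement that $\sigma|_X$
does not refute $\sigma$ in the old script.

Let $\sigma$ satisfy the new circuit, and let $x=\sigma|_X$. Every
selected step is true in $x$, and $x$ is the only model of the selected
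assumptions that were appended. In particular, $x$ refutes $\sigma$ in
neither script. An interpretation $p\neq x$ falsifies some literal true in
$x$. It therefore falsifies a selected copy of step $j$ if and only if
step $j$ was selected and $\varphi_j$ is false in $p$. Hence $p$ refutes
$\sigma$ in the new script if and only if it does in the old one.

Every accepted assignment of the old script extends to an assignment
satisfying the new circuit, so the two scripts define the same set.
Finally, turn the circuit into clauses in the usual way, adding one
variable to $Y$ for each gate.
\end{proof}

\subsection{Simulation of Scripts}

Fix a standard script that defines a nonempty set $S$. Let $|\Phi|$ be its
number of clauses, and let
\[
b=2|X\cup Y|+(L+1)+3+|\Phi|.
\]
Assume for now that $|S|\geq 2b$. Choose a set $R\subseteq S$ of $2b$
\emph{reserved} interpretations, and split it into $b$ pairs in any way.

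The simulation guesses $\sigma$ and records it by deleting members of $R$.
It then runs the steps on the interpretations outside $R$: an assumption
becomes a consequence, and a check becomes a precondition. The members of
$R$ cannot take part in this run, so we verify separately that they do not
refute $\sigma$. To this end, we list $q=|\Phi|+b$ \emph{conditions} on
$\sigma$, all in DNF:
\begin{enumerate}
\item each clause of $\Phi$;
\item for each of the $b$ pairs, the condition that neither of its members
refutes $\sigma$. By Lemma~\ref{dnf} and distributivity, this has at most
$(L+1)^2$ terms.
\end{enumerate}

We now give the reserved interpretations their names:
\begin{itemize}
\item $p_\lambda$ for each literal $\lambda$ over $X\cup Y$, deleted when
$\lambda$ is guessed to be true;
\item $t_0,\dots,t_L$, deleted as the run advances;
\item $c_1,\dots,c_q$, deleted as the conditions are verified;
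\item $f$, $g$, and $h$, used to make some defaults exclude each other.
\end{itemize}
There are $2|X\cup Y|+(L+1)+(|\Phi|+b)+3=2b$ names, so each member of $R$
gets exactly one. This count is the reason for the pairs. With one
condition for each member of $R$, the names would always outnumber the
members.

The simulating theory $T_R$ has background theory $\top$. Its first group
of defaults comes in pairs of \emph{rivals}, one pair on each line below.
The second line is repeated for each $v\in X\cup Y$.
\begin{align*}
\name{keep}&=\frac{:\hat t_0}{\hat R\wedge\neg\hat f}
&\name{start}&=\frac{:\hat f}{\neg\hat t_0}\\[1ex]
\name{guess}_v&=\frac{\neg\hat t_0:\hat p_{\neg v}}{\neg\hat p_v}
&\name{guess}_{\neg v}&=\frac{\neg\hat t_0:\hat p_v}{\neg\hat p_{\neg v}}
\\[1ex]
\name{quit}&=\frac{\neg\hat t_0:\hat h}{\hat R\wedge\neg\hat g}
&\name{accept}&=
\frac{\neg\hat t_L\wedge\neg\hat c_1\wedge\dots\wedge\neg\hat c_q:\hat g}
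{\neg\hat h}
\end{align*}
The other defaults are normal. We write $\alpha\Rightarrow\gamma$ for
$\frac{\alpha:\gamma}{\gamma}$. For each term $\tau$ of condition $i$,
there is a default
\[
\name{verify}_{i,\tau}:\quad
\neg\hat t_0\wedge\bigwedge_{\lambda\in\tau}\neg\hat p_\lambda
\ \Rightarrow\ \neg\hat c_i.
\]
For each step $j$, there are two defaults $\name{skip}_j$ and
$\name{run}_j$:
\begin{align*}
\name{skip}_j:\quad&
\neg\hat t_{j-1}\wedge\neg\hat p_{\neg y_j}\ \Rightarrow\ \neg\hat t_j\\
\name{run}_j:\quad&
\neg\hat t_{j-1}\wedge\neg\hat p_{y_j}\ \Rightarrow\
\neg\hat t_j\wedge(\varphi_j\vee\hat R)
&&\text{if $j$ is an assumption}\\
\name{run}_j:\quad&
\neg\hat t_{j-1}\wedge\neg\hat p_{y_j}\wedge(\varphi_j\vee\hat R)
\ \Rightarrow\ \neg\hat t_j
&&\text{if $j$ is a check.}
\end{align*}
The members of $Y$ only occur in the names of interpretations. All
formulae of $T_R$ are over $X$, and all defaults are seminormal.

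A wrong guess does not produce a failure. It prevents $\name{accept}$ from
being applied, and $\name{quit}$ then deletes everything outside $R$. What
is left of the memory does no harm, since $R\subseteq S$.

\begin{lemma}
\label{free}
A process of $T_R$ is locally successful if and only if it contains no two
rivals. The theory $T_R$ is failure-free.
\end{lemma}

\begin{proof}
The justification of a default in the first group has a single model. This
model is deleted by the rival of the default, and by no other default. Two
rivals therefore cannot occur in a successful process.

Conversely, take a sequence with no two rivals. Its consequences are
consistent, because at least one of $t_0$ and $f$ survives. They are then
consistent with the justifications of its normal defaults. They are also
consistent with each of its other justifications, since the rivals are
absent.

A default is not applicable if its rival is in the process. Appending an
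applicable default to a successful process thus gives a sequence with no
two rivals, which is a successful process.
\end{proof}

\begin{lemma}
\label{sound}
Let $\Pi$ be a successful and closed process of $T_R$ that contains
neither $\name{keep}$ nor $\name{quit}$. The literals $\lambda$ such that
$\name{guess}_\lambda\in\Pi$ form an accepted assignment $\sigma$. An
interpretation outside $R$ survives $\Pi$ if and only if it is
$\sigma|_X$.
\end{lemma}

\begin{proof}
The process contains $\name{start}$, as otherwise $\name{keep}$ would be
applicable. It then contains $\name{accept}$, as otherwise $\name{quit}$
would be applicable. For the same reason it contains one guess for each
variable, and by Lemma~\ref{free} only one. Thus $\sigma$ is well defined,
and $p_\lambda$ is deleted by $\Pi$ if and only if $\lambda$ is true in
$\sigma$.

The precondition of $\name{accept}$ requires every $c_i$ to be deleted.
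Only the defaults $\name{verify}_{i,\tau}$ delete $c_i$, so some term of
each condition is true in $\sigma$. It follows that $\sigma$ satisfies
$\Phi$, and that no member of $R$ refutes it.

The same precondition requires $t_L$ to be deleted. For $j\geq1$, only
$\name{run}_j$ and $\name{skip}_j$ delete $t_j$, and both require
$t_{j-1}$ to be deleted first. The former can only occur if $\sigma$
selects step $j$, and the latter only if it does not. Hence $\Pi$ contains
exactly one of them for each $j$, in increasing order of $j$.

The only defaults of $\Pi$ that delete interpretations outside $R$ are the
defaults $\name{run}_j$ of the selected assumptions. Consider the moment
when the default $\name{run}_j$ of a selected check is applied. The
survivors outside $R$ are exactly the interpretations outside $R$ that
satisfy the earlier selected assumptions. By the precondition of
$\name{run}_j$, they all satisfy $\varphi_j$. No interpretation outside
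$R$ therefore refutes $\sigma$, and $\sigma$ is accepted.

At the end, an interpretation outside $R$ survives if and only if it
satisfies all selected assumptions. Since the script is standard, this
means that it is $\sigma|_X$.
\end{proof}

\begin{theorem}
\label{scripts}
If a script over $X$ defines a nonempty set $S$, there is a seminormal
failure-free theory over $X$ whose set of models is $S$, and whose size is
polynomial in $n$ and the size of the script.
\end{theorem}

\begin{proof}
By Lemma~\ref{standard}, we may assume that the script is standard. If
$|S|<2b$, take $\langle\emptyset,\hat S\rangle$. Otherwise, take $T_R$.
This theory has polynomially many defaults, each of polynomial size, and
is failure-free by Lemma~\ref{free}.

Every model of $T_R$ is in $S$. Indeed, if a successful and closed process
contains $\name{keep}$ or $\name{quit}$, its survivors are in
$R\subseteq S$. If it contains neither, they are in
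$R\cup\{\sigma|_X\}\subseteq S$ by Lemma~\ref{sound}.

For the converse, the process $[\name{keep}]$ is successful and closed: it
blocks $\name{start}$, and all other defaults need some $t_j$ to be
deleted. Its survivors are the members of $R\setminus\{f\}$.

Now let $\sigma$ be any accepted assignment. Apply $\name{start}$, then
the guesses of the literals true in $\sigma$, then one default
$\name{verify}_{i,\tau}$ for each $i$, with $\tau$ true in $\sigma$. For
$j=1,\dots,L$, apply $\name{run}_j$ if step $j$ is selected and
$\name{skip}_j$ otherwise. Finally, apply $\name{accept}$. Since $\sigma$
is accepted, the terms $\tau$ exist and all preconditions hold. The
sequence has no two rivals, so it is a successful process.

Continue this process to a closed one. The result contains neither
$\name{keep}$ nor $\name{quit}$, so $f$ survives it. By
Lemma~\ref{sound}, so does $\sigma|_X$ if it lies outside $R$. Every
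member of $S$ is therefore a model of $T_R$.
\end{proof}

The theory can be built in polynomial time from the script and a list of
$2b$ members of $S$, or of all of them if there are fewer.

\subsection{Consequence-Preserving Translations}

It remains to describe the models of a default theory by a script.

\begin{lemma}
\label{describe}
Under each of the four semantics, a script that defines the set of models
of a given theory can be built in polynomial time.
\end{lemma}

\begin{proof}
The assignment $\sigma$ encodes a sequence $\Pi$ of at most $m$ defaults,
and interpretations $w_0,\dots,w_m$ of $X$. Let $E=W\wedge\cons(\Pi)$.
Each step has its own selector. The steps are the following, in this
order.
\begin{enumerate}
\item The assumption $W$, which is always selected.
\item For each position $t=1,\dots,m$ and, within it, for each $i$: the
check $\alpha_i$ and then the assumption $\gamma_i$. Both are selected
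exactly when $d_i$ is in position $t$ of $\Pi$.
\item For rational and constrained default logic only: the assumption
$\beta_i$ for each $i$, selected exactly when $d_i\in\Pi$.
\item The checks $\neg\beta_i$ and $\neg(\gamma_i\wedge\beta_k)$, for all
$i$ and $k$.
\end{enumerate}
The selected assumptions that precede the last group amount to $E$ for the
local semantics, and to $E\wedge\just(\Pi)$ for the global ones. A default
$d_i$ is therefore blocked exactly when they entail one of its
\emph{blocking checks}. These are $\neg\beta_i$ for Reiter's and rational
default logic, $\neg(\gamma_i\wedge\beta_i)$ for constrained default
logic, and $\neg(\gamma_i\wedge\beta_k)$ with $k=i$ or $d_k\in\Pi$ for
justified default logic.

The circuit $\Phi$ verifies that:
\begin{itemize}
\item $\Pi$ has no repetitions, and the selectors of the first three
groups are as described;
\item $\sigma|_X$ satisfies $E$;
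\item $w_i$ satisfies $E\wedge\beta_i$ for each $d_i\in\Pi$ if success is
local, and $w_0$ satisfies $E\wedge\just(\Pi)$ if it is global;
\item for each $d_i\notin\Pi$, either $w_i$ satisfies
$E\wedge\neg\alpha_i$ or a blocking check of $d_i$ is selected.
\end{itemize}
This only requires evaluating formulae on given interpretations, so $\Phi$
can be built in polynomial time.

If $\sigma$ is accepted, then $E$ has the model $\sigma|_X$, and the
checks of the second group show that $\Pi$ is a process. The last two
requirements show that it is successful and closed. Conversely, take a
successful and closed process and a model $x$ of its extension. The
required interpretations $w_i$ exist. Selecting only the entailed checks
in the last group gives an accepted assignment with $\sigma|_X=x$.
\end{proof}

Lemma~\ref{describe} and Theorem~\ref{scripts} together prove the main
result.

\begin{theorem}
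\label{main}
Let $T$ be a theory having extensions under Reiter's, justified,
constrained, or rational default logic. There is a seminormal failure-free
theory on the same alphabet, of size polynomial in that of $T$, that has
the same skeptical consequences.
\end{theorem}

The resulting theory can be read under either Reiter's or the justified
semantics. On theories having extensions, each of these two logics can
therefore be translated into the other in polynomial size, with exactly
the same models.

Scripts with no steps give another consequence.

\begin{corollary}
\label{np}
Let $A$ be a language in $\mathrm{NP}$. For each $n\geq1$ such that
$A\cap\{0,1\}^n$ is nonempty, this set is the set of models of a
failure-free theory with $n$ variables and size polynomial in $n$.
\end{corollary}

\begin{proof}
Let $Y$ hold a certificate, let $\Phi$ verify it, and apply
Theorem~\ref{scripts}.
\end{proof}

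The certificates may be much longer than $n$. The theory guesses them
although it has no variables for storing them.

\subsection{Faithful Translations}

The theory $T_R$ is not faithful: among other things, its extensions
retain a part of the memory. One new variable $a$ avoids this. We write
$(x,1)$ and $(x,0)$ for the interpretation $x$ of $X$ extended with $a$
true and false, respectively.

The defaults of $T$ are run on the interpretations $(x,1)$. The
interpretations $(x,0)$ hold an extension $F$ of $T$, fixed in advance,
which is produced if the run is not accepted. The idea of falling back on
a known extension is Liberatore's \cite{Lib07,Lib14}. What we add is that
the memory fits among the interpretations $(x,0)$ that are not needed for
producing $F$.

Let $T=\langle D,W\rangle$ be read under Reiter's semantics. Let
$D_0\subseteq D$ contain all defaults that occur in some successful and
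closed process. We call distinct interpretations $p_1,\dots,p_m$ of $X$
\emph{spare} if:
\begin{enumerate}
\item $F$ has a model $p_0$ that is not among them, and
\item every $p_i$ that satisfies $F$, for $1\leq i\leq m$, also satisfies
$\cons(D_0)$.
\end{enumerate}
For example, any $m$ interpretations that falsify $F$ are spare, with
$D_0=D$.

Let $\mu_i=a\vee\neg\hat p_i$, which is false only in $(p_i,0)$. The theory
$T_a$ has background theory $a\rightarrow W$ and the following defaults.
There is a default $s_i$ for each $d_i\in D_0$, and there are three
defaults $u_i,u'_i,u''_i$ for each $d_i\in D$.
\[
s_i=\frac{a\rightarrow\alpha_i:a\rightarrow\beta_i}{a\rightarrow\gamma_i}
\qquad
\name{commit}=\frac{\mu_1\wedge\dots\wedge\mu_m:a\wedge\neg F}{a}
\qquad
\name{revert}=\frac{:\neg a}{F}
\]
\[
u_i=\frac{a\rightarrow\gamma_i:\top}{\mu_i}
\qquad
u'_i=\frac{a\rightarrow\neg\beta_i:\top}{\mu_i}
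\qquad
u''_i=\frac{:a\rightarrow\neg\alpha_i}{\mu_i}
\]

\begin{lemma}
\label{spare}
If $p_1,\dots,p_m$ are spare, the justified extensions of $T_a$ are the
formulae $a\wedge E$ for the extensions $E\neq F$ of $T$, and one more,
whose projection is $F$.
\end{lemma}

\begin{proof}
No successful process contains both $\name{commit}$ and $\name{revert}$.

We first consider the processes without $\name{commit}$. The
interpretation $(p_0,0)$ satisfies the background theory, and the
justifications and consequences of all other defaults. Every sequence of
these defaults that respects the preconditions is thus a successful
process. Since entailment is monotonic, all maximal such sequences contain
the same defaults. They contain $\name{revert}$, which blocks
$\name{commit}$, so they are closed. Exactly one extension is therefore
generated without $\name{commit}$.

This extension entails $F$. Let $x$ be a model of $F$. If $x$ is none of
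$p_1,\dots,p_m$, then $(x,0)$ survives. Otherwise, $x$ satisfies $W$ and
$\cons(D_0)$, and $(x,1)$ survives. The projection of the extension is
thus $F$.

Now let $\Pi'$ be a successful process containing $\name{commit}$. Let
$\Pi$ list the defaults $d_i$ such that $s_i\in\Pi'$, in the same order,
and let $E=W\wedge\cons(\Pi)$. An interpretation $(x,1)$ survives a prefix
of $\Pi'$ if and only if $x$ survives the corresponding prefix of $\Pi$.
The formula generated by $\Pi'$ is $a\wedge E$. It follows that $\Pi$ is a
locally successful process of $T$. The justification of $\name{commit}$
gives $E\not\models F$.

Each $(p_i,0)$ is deleted before $\name{commit}$ is applied, and this can
only be done by $u_i$, $u'_i$, or $u''_i$. Accordingly, for every $i$,
\begin{equation}
\label{settled}
E\models\gamma_i\quad\text{or}\quad E\models\neg\beta_i
\quad\text{or}\quad E\not\models\alpha_i.
\end{equation}
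Thus $E$ entails the consequence of every default applicable to $\Pi$.
Appending these defaults leaves $E$ unchanged and gives a successful and
closed process. Hence $E$ is an extension of $T$ other than $F$.

Conversely, let $E\neq F$ be an extension of $T$, generated by $\Pi$. Then
(\ref{settled}) holds for all $i$, and $E\not\models F$ because no
extension entails another. Apply the defaults $s_i$ in the order of $\Pi$.
For each $i$, apply one of $u_i,u'_i,u''_i$ whose case in (\ref{settled})
holds. Then apply $\name{commit}$. This is a successful process, and it
can be continued to a closed one. By what has just been proved, the latter
generates $a\wedge E'$ for an extension $E'$ of $T$. Since $E'$ entails
$E$, we have $E'=E$.
\end{proof}

\begin{theorem}
\label{one}
Theories having extensions under Reiter's semantics have a polysize
bijective faithful translation into justified default logic that uses:
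\begin{enumerate}
\item at most one new variable, if $m^2<2^n$;
\item at most $1+\lceil\log_2(1+m/2^n)\rceil$ new variables in general.
\end{enumerate}
Given an extension $F$ and $m$ distinct interpretations that falsify it, a
translation with one new variable can be computed in polynomial time.
\end{theorem}

\begin{proof}
The case $m=0$ is trivial, and the last claim is Lemma~\ref{spare} with
$D_0=D$. Since $F$ can be written as $W\wedge\cons(\Pi)$, the theory $T_a$
has polynomial size. We only have to find spare interpretations.

Let $m^2<2^n$. If some extension is falsified by at least $m$
interpretations, we take it as $F$ and are done. Otherwise, let $D_0$ be
exactly the set of defaults that occur in successful and closed processes.
The formula $W$, and each formula $W\wedge\gamma_i$ with $d_i\in D_0$, is
entailed by an extension. Each of them is thus falsified by at most $m-1$
interpretations. Their conjunction $W\wedge\cons(D_0)$ has at least
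$2^n-m(m-1)\geq m+1$ models. These satisfy every extension, so any $m$ of
them are spare, for any choice of $F$.

In general, add $k=\lceil\log_2(1+m/2^n)\rceil$ variables to $T$, and
conjoin their negations to $W$. This conjoins the same negations to each
extension. Every extension is now falsified by at least
$(2^k-1)2^n\geq m$ interpretations, and Lemma~\ref{spare} applies.
\end{proof}

\section{Impossibility of Translations}

We now show that normal and constrained default logic cannot take the
place of justified default logic in these results, and that the
translation of Theorem~\ref{main} is hard to compute. Except for
Theorem~\ref{count}, the impossibility depends on a complexity assumption.

Three of the proofs share a construction. Let $\psi$ be a set of clauses
over $k$ variables. Take an alphabet $Z$ with more than $2k$
interpretations, and assign a different interpretation $p_\lambda$ of $Z$
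to each of the $2k$ literals. We write $\bar\lambda$ for the complement of
$\lambda$. For a formula $\delta$, let $G(\psi,\delta)$ consist of the
defaults
\[
\frac{\delta:\hat p_{\bar\lambda}}{\neg\hat p_\lambda}
\quad\text{for each literal $\lambda$,}\qquad
\frac{\delta\wedge\bigwedge_{\lambda\in C}\neg\hat p_{\bar\lambda}:\top}
{\bot}
\quad\text{for each $C\in\psi$.}
\]
Suppose that $\delta$ has been derived under Reiter's semantics, and that
nothing else in the theory excludes any $p_\lambda$. A successful and
closed process then deletes exactly one of $p_v$ and $p_{\neg v}$ for each
variable $v$, and so chooses an assignment. A default of the second kind
can never be in a process, and is applicable exactly when the assignment
falsifies its clause. The choices that lead to extensions are therefore
the models of $\psi$.

\subsection{Translations into Normal and Constrained Default Logic}

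A constrained extension is determined by a single interpretation. This is
known \cite{Lib05}; we prove it in the form we need. For a model $w$ of
$W$, build $\Pi_w$ by appending, as long as possible, a new default whose
precondition is entailed and whose justification and consequence are true
in $w$. This is a globally successful process.

\begin{lemma}
\label{witness}
Let $\Pi$ be successful and closed in constrained default logic, and let
$w$ satisfy $W\wedge\cons(\Pi)\wedge\just(\Pi)$. Then $\Pi$ and $\Pi_w$
contain the same defaults.
\end{lemma}

\begin{proof}
By induction along $\Pi$, each of its defaults is in $\Pi_w$. Suppose that
$d$ is the first default of $\Pi_w$ not in $\Pi$. Its precondition follows
from $W\wedge\cons(\Pi)$, and $w$ shows that it is not blocked in $\Pi$.
This contradicts closure.
\end{proof}

The constrained extensions are thus exactly those generated by the closed
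processes $\Pi_w$.

\begin{theorem}
\label{count}
For each even $m\geq2$, there is a failure-free theory with $m$ defaults
and $n=\lfloor2\log_2m\rfloor+1$ variables such that every faithful
translation of it into constrained or normal default logic, of any size,
has at least $m/2-n$ new variables.
\end{theorem}

\begin{proof}
Take $\langle G(\emptyset,\top),\top\rangle$ with $k=m/2$ and $|Z|=n$. Its
defaults form pairs of rivals, so it is failure-free as in
Lemma~\ref{free}. It has $2^{m/2}$ extensions. By Lemma~\ref{witness}, a
constrained or normal theory with $\ell$ new variables has at most
$2^{n+\ell}$.
\end{proof}

These theories satisfy $m^2<2^n$, the hypothesis of Theorem~\ref{one}.

For consequences, we use the cost of recognizing a model. Model checking
is known to be easier for normal theories than for general ones
\cite{BG02,LS05}. Theorem~\ref{scripts} shows that the gap is already
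present between normal and failure-free theories. Below,
$\mathrm{E/poly}$ is the class of languages decidable in time $2^{O(n)}$
with advice of polynomial length.

\begin{theorem}
\label{targets}
Suppose that failure-free theories, of size $s$ and with $n$ variables,
have a polysize consequence-preserving translation.
\begin{enumerate}
\item If it is into normal default logic and uses $O(\log s)$ new
variables, the polynomial hierarchy collapses.
\item If it is into constrained default logic and uses $O(n)$ new
variables, then $\mathrm{NP}\subseteq\mathrm{E/poly}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, let $U$ and $V$ be disjoint sets of $k\geq3$ variables
each. Deciding $\exists U\forall V\,\neg\psi$ for a set $\psi$ of
three-literal clauses is $\Sigma^p_2$-complete \cite{Sto76}. Let $X$
consist of $V$ and one variable $e_C$ for each three-literal clause $C$
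over $U\cup V$. An interpretation $x$ of $X$ describes the set $\psi_x$ of
the clauses $C$ such that $e_C$ is true in $x$.

Consider a script whose auxiliary variables include $U$. For each $C$, it
has as an assumption the disjunction of the literals of $C$ over $V$. The
circuit requires this step to be selected exactly when $e_C$ is true and
the literals of $C$ over $U$ are false. The last step is the check $\bot$,
which is always selected. This script defines the nonempty set of all $x$
such that $\exists U\forall V\,\neg\psi_x$.

Apply Theorem~\ref{scripts} and then the supposed translation. We get a
normal theory $\langle D',W'\rangle$ that depends only on $k$, has size
polynomial in $k$, and has $O(\log k)$ new variables. In a normal theory
$\just(\Pi)=\cons(\Pi)$. By Lemma~\ref{witness}, an interpretation $w$ is
therefore a model of this theory if and only if it satisfies $W'$ and
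$\Pi_w$ is closed. This can be tested in polynomial time with an NP
oracle, and only polynomially many $w$ project onto a given $x$. Using the
theory as advice, we obtain
$\Sigma^p_2\subseteq\Delta^p_2/\mathrm{poly}\subseteq\Pi^p_2/\mathrm{poly}$.
This inclusion implies that the polynomial hierarchy collapses
\cite{Yap83}.

For the second claim, let $A\in\mathrm{NP}$. The advice for length $n$
either says that $A$ has no word of this length, or is the translation of
the theory of Corollary~\ref{np}. The translated theory has polynomial
size and $O(n)$ variables. By truth tables, we can list all closed
processes $\Pi_w$ and all models of their extensions in time $2^{O(n)}$.
The projections of these models are the words of $A$ of length $n$.
\end{proof}

\subsection{Polynomial-Time Translations}

The translation of Theorem~\ref{main} needs some models of the given
theory. We now determine when a translation of this kind can run in
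polynomial time. The proof uses Selman's argument that satisfiability is
in P if one can efficiently pick a satisfiable formula out of two, whenever
there is one \cite{Sel79}.

\begin{theorem}
\label{time}
There is a polynomial-time consequence-preserving translation without new
variables from Reiter theories having extensions into justified default
logic if and only if $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Deciding whether a script defines an interpretation that has a given
prefix and is not in a given list is in $\Sigma^p_2$. If
$\mathrm{P}=\mathrm{NP}$, the list required by Theorem~\ref{scripts} can
therefore be computed in polynomial time, and so can the whole
translation.

Conversely, suppose that the translation exists. Let $\psi$ be a
satisfiable set of clauses over $k$ variables, and let $v$ be one of them.
Choose $Z$ of size $O(\log k)$ and a variable $e\notin Z$. Consider the
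theory with background $\top$ and defaults
\[
\left\{\frac{:e}{e},\ \frac{:\neg e}{\neg e}\right\}
\cup G(\psi\cup\{v\},e)\cup G(\psi\cup\{\neg v\},\neg e).
\]
Each extension entails $e$ or $\neg e$. One entailing $e$ exists if and
only if $\psi\cup\{v\}$ is satisfiable, and one entailing $\neg e$ exists
if and only if $\psi\cup\{\neg v\}$ is. In particular, the theory has
extensions.

Its translation has the same alphabet, which has polynomially many
interpretations. Entailment can thus be decided in polynomial time. Since
justified default logic is fail-safe, we obtain an extension of the
translated theory in polynomial time by appending defaults as long as the
process stays successful. Take any model of this extension. It is also a
model of the original theory, so its value on $e$ identifies a satisfiable
set among $\psi\cup\{v\}$ and $\psi\cup\{\neg v\}$.

Repeating this for each variable produces a model of $\psi$. To decide
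whether an arbitrary $\psi$ is satisfiable, run the procedure within its
polynomial time bound and check the result.
\end{proof}

The faithful translation with one new variable runs in polynomial time
once an extension and $m$ interpretations falsifying it are given. With
the same input, the variable cannot be avoided unless
$\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{zero}
Suppose that a polynomial-time algorithm, given a Reiter theory with
$m^2<2^n$, an extension $F$, and $m$ distinct interpretations that falsify
$F$, produces a justified theory on the same alphabet with the same
extensions. Then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $\psi$ be a set of clauses over $k$ variables, and let
$m=2+2k+|\psi|$. Take an alphabet $Z$ of $\lfloor2\log_2m\rfloor+1$
variables. Choose distinct interpretations $h,r_1,\dots,r_m$ that differ
from all the $p_\lambda$, and let
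$F=\neg\hat r_1\wedge\dots\wedge\neg\hat r_m$. Consider the theory with
background $\top$ and the $m$ defaults
\[
\left\{\frac{:\hat h}{F},\ \frac{:\hat r_1}{\neg\hat h}\right\}
\cup G(\psi,\neg\hat h).
\]
It has the extension $F$, and one more for each model of $\psi$. The
latter extensions only delete $h$ and some of the $p_\lambda$, which are
all models of $F$.

Let $\langle D',W'\rangle$ be the output of the algorithm. We claim that
$\psi$ is satisfiable if and only if some successful process $[d]$ of this
theory, made of a single default, deletes a model of $F$. This condition
can be tested in polynomial time by truth tables.

If such a process exists, it can be continued to a closed one. This
generates an extension other than $F$, so $\psi$ is satisfiable.

Conversely, let $\psi$ be satisfiable, and let $E\neq F$ be an extension.
No interpretation falsifies both $E$ and $F$, and both entail $W'$. Hence
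$W'$ is valid. Since $E$ is not valid, a process that generates it has a
first default $d$ whose consequence is not valid. The precondition of $d$
is valid, so $[d]$ is a successful process. It deletes an interpretation
that falsifies $E$, and this is a model of $F$.
\end{proof}

\section{Conclusions}

For skeptical reasoning on theories having extensions, failure gives at
most a polynomial gain in succinctness even when the alphabet is fixed.
One new variable is enough to preserve Reiter's extensions as well, if
$m^2<2^n$. The fail-safe semantics differ sharply in this respect. Normal
and constrained default logic may need a linear number of new variables to
preserve the extensions, even for theories that never fail. For these two
logics, the reason is that a single interpretation determines an
extension.

The closest earlier results are the following.

\begin{enumerate}
\item Liberatore gave a polysize faithful translation from every regular
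semantics into normal default logic \cite{Lib07}, and later a bijective
one from Reiter's into justified default logic \cite{Lib14}. Both are
allowed any number of new variables. The plan of simulating a process,
verifying it, and producing something harmless when the verification does
not go through comes from these papers. Theorems~\ref{main} and~\ref{one}
carry it out with no new variable and with one. Theorem~\ref{main} covers
four specific semantics rather than all regular ones, because a script can
only test entailment from an increasing sequence of assumptions.

\item Marek, Treur, and Truszczy\'nski \cite{MTT97} and Liberatore
\cite{Lib05} studied which families of extensions the various default
logics can represent. Their question is whether a representation exists.
For skeptical consequences one trivially does, namely the disjunction of
the extensions, and the issue is its size.

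\item Cadoli, Donini, Liberatore, and Schaerf \cite{CDLS00} derive polysize
translations between formalisms from the compilability of their reasoning
problems. These translations may change the alphabet and encode the models
or the queries by a circuit. Theorem~\ref{main} leaves all three
unchanged, as in the stricter comparison of \cite{GKPS95}.
\end{enumerate}

Two ingredients of our constructions are familiar. A pair of rivals is the
usual encoding of a choice by two defaults that block each other. Working
in memory that is also needed for something else is the theme of catalytic
computation \cite{BCKLS14}, although we use no technique from there.

One case is left open. We do not know whether Reiter theories having
extensions have a polysize faithful translation into justified default
logic with no new variable. Theorem~\ref{zero} only shows that, unless
$\mathrm{P}=\mathrm{NP}$, such a translation could not be computed in
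polynomial time from the input that suffices for ours. We also do not know
whether the hypothesis $m^2<2^n$ can be dropped from the first part of
Theorem~\ref{one}.

\begin{thebibliography}{BCKLS14}

\bibitem[BCKLS14]{BCKLS14}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman.
Computing with a full memory: catalytic space.
In \emph{Proceedings of STOC 2014}, 2014.

\bibitem[BG02]{BG02}
R.~Baumgartner and G.~Gottlob.
Propositional default logics made easier: computational complexity of
model checking.
\emph{Theoretical Computer Science}, 289(1), 2002.

\bibitem[CDLS00]{CDLS00}
M.~Cadoli, F.~M. Donini, P.~Liberatore, and M.~Schaerf.
Space efficiency of propositional knowledge representation formalisms.
\emph{Journal of Artificial Intelligence Research}, 13:1--31, 2000.

\bibitem[DSJ94]{DSJ94}
J.~P. Delgrande, T.~Schaub, and W.~K. Jackson.
Alternative approaches to default logic.
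\emph{Artificial Intelligence}, 70:167--237, 1994.

\bibitem[GKPS95]{GKPS95}
G.~Gogic, H.~Kautz, C.~Papadimitriou, and B.~Selman.
The comparative linguistics of knowledge representation.
In \emph{Proceedings of IJCAI'95}, 1995.

\bibitem[Lib05]{Lib05}
P.~Liberatore.
Representability in default logic.
\emph{Logic Journal of the IGPL}, 13(3), 2005.

\bibitem[Lib07]{Lib07}
P.~Liberatore.
Where fail-safe default logics fail.
\emph{ACM Transactions on Computational Logic}, 8(2), 2007.
arXiv:cs/0403032.

\bibitem[Lib14]{Lib14}
P.~Liberatore.
Bijective faithful translations among default logics.
\emph{Journal of Logic and Computation}, 24(4), 2014. arXiv:0707.3781.

\bibitem[LS05]{LS05}
P.~Liberatore and M.~Schaerf.
The complexity of model checking for propositional default logics.
\emph{Data and Knowledge Engineering}, 55(2), 2005.

\bibitem[Luk88]{Luk88}
W.~\L ukaszewicz.
Considerations on default logic: an alternative approach.
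\emph{Computational Intelligence}, 4(1):1--16, 1988.

\bibitem[MT95]{MT95}
A.~Mikitiuk and M.~Truszczy\'nski.
Constrained and rational default logics.
In \emph{Proceedings of IJCAI'95}, pages 1509--1517, 1995.

\bibitem[MTT97]{MTT97}
V.~W. Marek, J.~Treur, and M.~Truszczy\'nski.
Representation theory for default logic.
\emph{Annals of Mathematics and Artificial Intelligence}, 21, 1997.
arXiv:cs/9901016.

\bibitem[Rei80]{Rei80}
R.~Reiter.
A logic for default reasoning.
\emph{Artificial Intelligence}, 13:81--132, 1980.

\bibitem[Sel79]{Sel79}
A.~L. Selman.
P-selective sets, tally languages, and the behavior of polynomial time
reducibilities on NP.
\emph{Mathematical Systems Theory}, 13:55--65, 1979.

\bibitem[Sto76]{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3:1--22, 1976.

\bibitem[Yap83]{Yap83}
C.~K. Yap.
Some consequences of non-uniform conditions on uniform classes.
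\emph{Theoretical Computer Science}, 26:287--300, 1983.

\end{thebibliography}

\end{document}
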